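# Unique and Cyclic Solutions of Infinite Horizon Optimization Problems at Almost Every Interest Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how quickly a discounted infinite horizon problem must forget its past to guarantee a unique optimal strategy at almost every interest rate. The problems considered have finitely many decisions, bounded costs and constraints of bounded memory, and different decisions lead to uniformly distinguishable cost streams. Let $\omega(k)$ bound the influence on the current cost of everything before the last $k$ decisions. If $\sum k^{-2}\log(1/\omega(k))$ diverges, then outside a set of interest rates of Hausdorff dimension zero the optimal strategy is unique and, for stationary problems, eventually cyclic. If the series converges, both conclusions can fail on an entire interval of rates. The method also proves the conjecture of Bamón, Kiwi, Rivera-Letelier and Urzúa that the upper boundary of a generic solenoidal attractor consists of finitely many pieces of unstable manifolds of periodic orbits.

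**Key Words and Phrases** infinite horizon optimization, planning horizons, cyclic strategies, Hausdorff dimension, solenoidal attractors

## 1 Introduction

Kiatsupaibul and Smith [7] read a strategy as the digits of a real number, and so turn an infinite horizon problem into the minimization of a Hölder function on $[0,1]$. We ask when the minimizer is *unique* and when it is *rational*. Uniqueness allows each optimal decision to be computed from a finite forecast. Rationality means that the optimal strategy is eventually cyclic, so that the whole solution has a finite description.

Bean and Smith [3] obtained uniqueness for almost all interest rates by assuming that the optimal strategy is eventually cyclic. We derive both properties from a condition on the memory of the costs, with stationarity needed only for the second (Theorems 2 and 3). The costs are not perturbed, no convexity is used, and the interest rate may be arbitrarily small. Within the model of Section 2, the condition is exactly the right one (Theorem 1). Section 5 applies the method to solenoidal attractors (Theorem 4).

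Below, dimension means Hausdorff dimension, $\log$ is the natural logarithm, and $C$ is a constant whose value may change.

## 2 Mathematical Model

Let $A$ be a finite set of $K\ge2$ decisions and let $X$ be a nonempty set of initial conditions. Each $x\in X$ has a nonempty set $S(x)\subseteq A^{\mathbb N}$ of feasible strategies, closed in the product topology. A *history* $u$ of length $n\ge0$ is an initial condition followed by the first $n$ decisions of one of its feasible strategies. The set of feasible continuations of $u$ is $S(u)$.

Each history $u$ of positive length has a cost $c(u)$, paid in its last period. For a discount factor $0<\beta<1$, put

$$V_\beta(u,s)=\sum_{k=1}^\infty\beta^k c(us_1\cdots s_k),\qquad s\in S(u).$$

The problem with initial condition $x$ is

**Program 1**
$$\min V_\beta(x,s)\qquad\text{s.t.}\quad s\in S(x).$$

The following assumptions involve constants $B,\kappa>0$, an integer $q\ge1$, and a positive nonincreasing sequence $\omega$, called the *memory rate*.

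1. $|c(u)|\le B$ for all $u$.
2. Let $u,u'$ be histories of the same length, possibly with different initial conditions, whose last $k\ge1$ decisions agree. Then $|c(u)-c(u')|\le\omega(k)$. If $k\ge q$, then also $S(u)=S(u')$.
3. If $s,s'\in S(u)$ and $s_1\ne s'_1$, then $|c(us_1\cdots s_k)-c(us'_1\cdots s'_k)|\ge\kappa$ for some $k\le q$.

The problem is *stationary* if Assumption 2 also holds for histories of different lengths. A strategy is *eventually cyclic* if it is periodic from some period on. Optimal continuations exist by compactness, and every tail of an optimal continuation is optimal for the history that precedes it.

Costs growing like $(1+\gamma)^n$, as in [7], are covered by applying the assumptions after dividing out this factor. Then $\beta=(1+\gamma)/(1+r)$, where $r$ is the interest rate, and sets of dimension zero in $\beta$ and in $r$ correspond.

Assumption 3 holds with $q=1$ when decisions have uniformly separated purchase prices and take effect one period later. It cannot be dropped. If $c\equiv0$, every strategy is optimal. If period $n$ costs nothing along a prescribed sequence and $2^{-n}$ after any departure from it, that sequence is the optimum for every $\beta$.

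The condition that we study is

$$\sum_{k=1}^\infty\frac{\log(1/\omega(k))}{k^2}=\infty. \tag{1}$$

It holds for exponential rates, and hence for uniformly Hölder costs of a bounded state with uniformly contracting dynamics. It still holds for the rate $e^{-k/\log k}$, and it fails for $e^{-k/\log^2k}$. It has the same form as the classical criterion for quasi-analyticity [8].

In infinite horizon optimization, multiple optima have been handled by perturbing the costs (Ryan and Bean [12]) or by breaking ties (Ryan, Bean and Smith [13]). For the average cost criterion, periodic optima are known for generic or prevalent costs (Contreras [4], Gao, Shen and Zhang [5], and Hao, Koval and Li [6]). Those theorems do not apply to a prescribed cost.

Our proofs compare a count of decision sequences with the size of the parameter set compatible with each. This plan is used by Nogueira, Pires and Rosales [11] for piecewise affine contractions of an interval, and is related to the transversality method for power series (Solomyak [14]). Here the decision rule is defined only implicitly, and no useful count is available in advance. The new step is the recursion of Lemma 4, which supplies one.

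## 3 From Long Memory to Multiple and Noncyclic Optima

Suppose that (1) fails. We construct a problem that rewards the decision maker for writing the digits of $\beta$ into the decisions, and for repeating each digit before it is forgotten. Repeating more significant digits more often is the idea of priority encoding [1].

Replacing $\omega(k)$ by $\min\{\omega(k),1/k\}$, we may assume that $\omega\le1$ and $\omega\to0$. Put $R(L)=\log_2(1/\omega(L+2))$. Since $R$ is nondecreasing and $\sum R(L)/L^2<\infty$, we have $R(L)=o(L)$, and there is $k_0$ with

$$\sum_{k\ge k_0}R(2^{k+2})\,2^{-k}\le1.$$

For $i\ge1$, let $k_i$ be the least $k\ge k_0$ with $R(2^{k+2})\ge i$. The $k_i$ are nondecreasing and $\sum_i2^{-k_i}\le1$. We can therefore choose, one after another, pairwise disjoint residue classes $G_i$ modulo $2^{k_i}$.

Take $A=\{0,1\}^4$, one initial condition, and no constraints. Call a strategy $s$ *coded*, with digits $b_1,b_2,\ldots\in\{0,1\}$, if for every $n$:

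- the first coordinate of $s_n$ is $b_n$;
- the second is $b_i$ if $n\in G_i$, and is $0$ if $n$ lies in no $G_i$;
- the third is the parity of $v_2(n)$, the exponent of $2$ in $n$.

The fourth coordinate is free. A finite word is coded if it begins a coded strategy. By compactness, a strategy is coded if all its initial words are.

**Lemma 1** *Suppose that two coded strategies, with digits $b$ and $b'$, contain the same run of $L\ge2^{k_0+1}$ consecutive decisions, possibly at different positions. Then $b_i=b'_i$ for all $i\le R(L)$. No coded strategy is eventually cyclic.*

**Proof.** Let the run start after periods $n$ and $n'$, and let $2^{k+1}\le L<2^{k+2}$. Suppose that $v_2(n-n')=j<k$. Choose $1\le m\le L$ with $v_2(n+m)=j+1$. Then $v_2(n'+m)=j$, and the third coordinates disagree. Hence $n\equiv n'\pmod{2^k}$.

If $i\le R(L)$, then $k_i\le k$. So $n+m$ and $n'+m$ both lie in $G_i$ for some $1\le m\le L$, and $b_i=b_i'$. The congruence also shows that an eventual period would be divisible by every power of $2$. ■

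**Theorem 1** *Suppose that (1) fails, and let $1/2<\beta_0<1$. There are $\eta>0$ and a stationary problem with 16 decisions, satisfying Assumptions 1–3 with memory rate $\omega$, such that for every $\beta\in[\beta_0,\beta_0+\eta]$ there are uncountably many optimal strategies and none is eventually cyclic.*

**Proof.** Let $\beta_1=(1+\beta_0)/2$ and $I=[\beta_0,\beta_0+\eta]$, where $\eta\le\beta_1-\beta_0$ will be small. For a coded word $v$ of length $n$, put

$$T(v)=\beta_0+\eta\sum_{i\le n}b_i2^{-i}.$$

If $v$ is not coded, take the longest suffix of $v$ that is also a suffix of a coded word. Choose one such coded word $\hat v$, depending only on that suffix, and put $T(v)=T(\hat v)$. We claim that

$$|T(v)-T(v')|\le C\,\omega(L+2)\quad\text{whenever $v,v'$ share their last $L$ decisions.} \tag{2}$$

If the common suffix of length $L$ ends a coded word, (2) follows from Lemma 1 and $R(L)=o(L)$, with small $L$ absorbed in $C$. Otherwise $\hat v=\hat v'$.

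Label the decisions by the integers $1,\ldots,16$. For $v=s_1\cdots s_n$, define the polynomials

$$\Pi_v(z)=s_n\,(z-T(v))^2+\Lambda_v(z),\qquad Q_v(z)=\sum_{k=1}^nz^k\,\Pi_{s_1\cdots s_k}(z).$$

If $v$ is not coded, $\Lambda_v$ is the positive constant $\eta(2\beta_0)^{-n}$. If $v$ is coded, $\Lambda_v$ is the unique affine function for which $Q_v$ and $Q_v'$ vanish at $T(v)$.

Put $C_0=1+32/(1-\beta_1)$. We show by induction on $n$ that, for small $\eta$ and coded $v$,

$$\text{the coefficients of }\Lambda_v\text{ have modulus at most }4C_0\eta\, n(2\beta_0)^{-n},\qquad \beta_0\le Q_v''\le C_0\ \text{ on }I. \tag{3}$$

For $n=1$ we have $\Lambda_v=0$. For $n>1$, let $u=s_1\cdots s_{n-1}$. Since $|T(v)-T(u)|\le\eta2^{-n}$, both $Q_u$ and $Q'_u$ have modulus at most $C_0\eta2^{-n}$ at $T(v)$. The function $\Lambda_v$ is the tangent line of $-z^{-n}Q_u(z)$ at $T(v)$, which gives the first bound in (3). Using that bound for all initial words of $v$, we obtain

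$$Q_v''(z)=2\sum_{k=1}^ns_kz^k+O(\eta),\qquad z\in I,$$

with an implied constant depending only on $\beta_0$. The main term lies between $2\beta_0$ and $C_0-1$. This proves the second bound when $\eta$ is small.

Let $c(s_1\cdots s_n)$ be the coefficient of $z^n$ in $Q_{s_1\cdots s_n}$. These costs are bounded, and the total discounted cost of $s$ is $\lim_nQ_{s_1\cdots s_n}(\beta)$. For decisions $a\ne a'$,

$$c(ua)-c(ua')=(a-a')\beta_0^2+O(\eta),$$

so Assumption 3 holds with $q=1$ for small $\eta$.

The cost $c(v)$ involves only the polynomials $\Pi$ of $v$ and of its two predecessors. Suppose that $v,v'$, of any lengths, share their last $L\ge3$ decisions. By (2), the contributions of the squared terms differ by at most $C\omega(L)$. The contributions of the $\Lambda$ terms are exponentially small in $L$, hence also at most $C\omega(L)$. For $L\le2$ the same bound follows from boundedness. After multiplying $c$ by a small positive constant, the problem is therefore stationary with memory rate $\omega$.

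Finally, let $\beta\in I$. By (3), a coded strategy has total cost between two positive multiples of

$$\Big(\beta-\beta_0-\eta\sum_{i\ge1}b_i2^{-i}\Big)^2.$$

Any other strategy has positive total cost, since its longest coded initial word $v$ contributes $Q_v(\beta)\ge0$ and every later $\Pi$ is positive. The optimal strategies are thus the coded strategies whose digits expand $(\beta-\beta_0)/\eta$. Their fourth coordinates are arbitrary, and by Lemma 1 none is eventually cyclic. ■

## 4 From Short Memory to Unique and Cyclic Optima

Assume (1) throughout this section. The idea is as follows. If two optimal strategies agree for a long time and then separate, they nearly tie, and a near tie locates $\beta$ accurately. Such a pair can therefore occur in only a few short intervals of discount factors. On the other hand, a large collection of optimal words contains many such pairs. Each refinement of the interval must then remove some of the words, and (1) makes these losses accumulate.

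For use in Section 5, we allow the costs to vary as well. Consider problems with the same feasible sets, indexed by $t$ in a nondegenerate compact interval $I$, with costs $c_t$, discount factors $0<\beta_t\le\bar\beta<1$, and discounted sums $V_t$.

**Definition 1** *The family is admissible if the following hold.*

1. *Assumptions 1 and 2 hold with $B,q,\omega$ independent of $t$.*
2. *The functions*
$$D(t)=V_t(u,s)-V_t(u,s'),\qquad s,s'\in S(u),\ s_1\ne s_1', \tag{4}$$
*extend to uniformly bounded holomorphic functions on one connected complex neighborhood of $I$.*
3. *No sequence of these extensions tends to zero locally uniformly.*

Under Assumptions 1–3, the family $c_t=c$, $\beta_t=t$ is admissible on every compact interval $I\subset(0,1)$. Indeed, each $D$ is a power series with coefficients bounded by $2B$, and one of the coefficients of $t,\ldots,t^q$ has modulus at least $\kappa$. As the neighborhood we may take a disc about $0$ with radius between $\max I$ and $1$.

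Fix an admissible family. Let $\mathcal I_m$ be the division of $I$ into $2^m$ closed intervals of equal length. The first lemma is a standard sublevel estimate.

**Lemma 2** *There is $N\ge1$ such that, for every $D$ in (4) and every $m\ge0$, at most $N$ intervals of $\mathcal I_m$ contain a point where $|D|\le2^{-Nm}$.*

**Proof.** By Montel's theorem, the closure of the family (4) is compact, and it does not contain zero. Hence there are $k$ and $\kappa_0>0$ with $\max_{0\le i\le k}|D^{(i)}(t)|\ge2\kappa_0$ for all $D$ and all $t\in I$. The derivatives up to order $k+1$ are uniformly bounded on $I$. So there is $m_*\ge1$, independent of $D$, such that on each interval of $\mathcal I_{m_*}$ some $|D^{(i)}|$ with $i\le k$ stays at least $\kappa_0$.

Let $m\ge m_*$ and $h=2^{-m}|I|$. Suppose that $2i+1$ intervals of $\mathcal I_m$ inside such an interval contain points where $|D|\le\zeta$. Taking every second one gives $i+1$ such points at mutual distances at least $h$. The divided difference of $D$ at these points has modulus at least $\kappa_0/i!$ and at most $(i+1)\zeta h^{-i}$. For large $N$ and $\zeta=2^{-Nm}$, this is impossible for all $m\ge m_*$. It now suffices to take also $N\ge(2k+1)2^{m_*}$. ■

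Let $P=\{n+1,\ldots,n+l\}$ be a block of periods and let $J\subseteq I$ be an interval. Denote by $W(P,J)$ the set of words of length $l$ that begin an optimal continuation of some history of length $n$, for some $t\in J$. If the family is stationary, we allow histories of every length in this definition, and we also write $W(l,J)$.

**Definition 2** *A fork of size $L$ is an ordered pair of words $(pfg,\ pf'g')$, where $p,f,g,f',g'$ have length $L$ and $f\ne f'$. A set of words contains the fork if it contains both words.*

Put $e(L)=2(\omega(L)+2B\bar\beta^L)/(1-\bar\beta)$.

**Lemma 3** *Let $P$ have length $3L$, where $L\ge q$. Suppose that $m=0$ or $e(L)\le2^{-Nm}$. Then a given fork of size $L$ is contained in $W(P,J)$ for at most $N$ intervals $J\in\mathcal I_m$.*

**Proof.** The case $m=0$ is trivial. By Assumptions 1 and 2,

$$|V_t(v,\sigma)-V_t(\tilde v,\tilde\sigma)|\le e(L)/2 \tag{5}$$

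whenever $v,\tilde v$ share their last $L$ decisions and $\sigma,\tilde\sigma$ share their first $L$. Here $v,\tilde v$ must have equal lengths unless the family is stationary.

Write the fork as $(yz,yz')$, where $y$ is the longest common initial word. Then $y,z,z'$ all have length at least $L$. Suppose that the fork occurs for at least one interval. From that occurrence, fix a history $v_0$ ending with $y$ and continuations $\sigma_0,\sigma_0'$ beginning with $z,z'$. Both lie in $S(v_0)$ because $L\ge q$. Let

$$D(t)=V_t(v_0,\sigma_0)-V_t(v_0,\sigma_0').$$

Now let $J$ be any interval for which the fork occurs. For some $t\in J$, a history $v$ ending with $y$ has an optimal continuation $\sigma$ beginning with $z$. Since $\sigma'_0\in S(v)$, inequality (5) gives

$$D(t)\le V_t(v,\sigma)-V_t(v,\sigma_0')+e(L)\le e(L).$$

In the same way, $D(t')\ge-e(L)$ for some $t'\in J$. By continuity, $|D|\le e(L)$ somewhere in $J$. Apply Lemma 2. ■

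Frostman's lemma [10, Theorem 8.8] states that a compact subset of the line of positive dimension carries a probability measure $\nu$ with

$$\nu(J)\le C|J|^\delta\quad\text{for all intervals }J, \tag{6}$$

for some $\delta>0$. Fix a probability measure on $I$ satisfying (6), and fix $\varepsilon>0$.

Let $m_0=0$. Let $m_{j+1}$ be the largest nonnegative integer $m\le\varepsilon3^j$ with $e(3^j)\le2^{-Nm}$, or $0$ if there is none. This sequence is nondecreasing. Condition (1) and the monotonicity of $\omega$ give $\sum_j3^{-j}\log(1/\omega(3^j))=\infty$. Truncating the terms of this series from above at a positive constant preserves divergence. Therefore

$$\sum_j3^{-j}m_j=\infty. \tag{7}$$

For $\nu$-almost every $t$ and every $j$, the point $t$ is interior to an interval $J_j(t)\in\mathcal I_{m_j}$ of positive measure. We consider only such $t$. Put

$$i_j(t)=\log\frac{\nu(J_j(t))}{\nu(J_{j+1}(t))}\ge0.$$

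By (6), $\sum_{k<j}i_k\ge\delta m_j\log2-C$. Multiplying by $3^{-j}$, summing over $j$, and using (7), we find

$$\sum_j3^{-j}\,i_j(t)=\infty. \tag{8}$$

For a block $P$ of length $3^j$, let $H(P)=\log|W(P,J_j(t))|$. This is a function of $t$ with values in $[0,3^j\log K]$.

**Lemma 4** *Let $3^j\ge q$, and let $P$ be a block of length $3^{j+1}$ with thirds $P_1,P_2,P_3$. Write $H_k=H(P_k)$. There is a function $Y_P\ge0$ with $\int Y_P\,d\nu\le\sqrt N$ such that*

$$H(P)\le H_1+H_2+H_3-\min\{H_2,\ i_j/2\}+Y_P. \tag{9}$$

*If $W(P,J_{j+1}(t))$ contains a fork, then also*

$$i_j\le H_1+2H_2+2H_3+2Y_P. \tag{10}$$

**Proof.** Let $M=e^{H(P)}$ and $M_k=e^{H_k}$. Let $\Phi$ be the number of forks in $W(P,J_{j+1}(t))$. Define $Y_P$ by

$$\Phi=Y_P^2\,e^{-i_j}M_1M_2^2M_3^2. \tag{11}$$

Fix $J\in\mathcal I_{m_j}$ of positive measure. The numbers $M_k$ are constant on its interior. Since tails of optimal continuations are optimal, the $k$th third of any word in $W(P,J)$ belongs to $W(P_k,J)$. So $W(P,J)$ contains at most $M_1M_2^2M_3^2$ forks.

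By Lemma 3, each of these forks occurs for at most $N$ intervals $J'\in\mathcal I_{m_{j+1}}$. On such an interval $J'\subseteq J$ we have $e^{i_j}\nu(J')=\nu(J)$. Summing (11) over the $J'$ of positive measure gives $\int_JY_P^2\,d\nu\le N\nu(J)$. Hence $\int Y_P\,d\nu\le\sqrt N$.

By the Cauchy–Schwarz inequality, at least $M^2/M_1$ ordered pairs of words in $W(P,J_{j+1}(t))$ have the same first third. At most $MM_3$ of them also have the same second third, and the rest are forks. Thus $M^2\le MM_1M_3+M_1\Phi$, and

$$M\le M_1M_3+\sqrt{M_1\Phi}\le M_1M_3\,\max\{1,M_2e^{-i_j/2}\}\,(1+Y_P).$$

Taking logarithms gives (9). If $\Phi\ge1$, taking logarithms in (11) gives (10). ■

**Theorem 2** *Suppose that Assumptions 1–3 and (1) hold, and fix $x\in X$. The set of $\beta\in(0,1)$ for which Program 1 has more than one optimal strategy has dimension zero.*

**Proof.** Fix a compact interval $I\subset(0,1)$ and a history $u$. Let $E_u$ be the set of $\beta\in I$ for which $u$ has two optimal continuations with different first decisions. This set is compact, since $V_\beta(u,s)$ is jointly continuous in $\beta$ and $s$. Only countably many histories start from $x$, so it suffices to show that $E_u$ has dimension zero.

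Otherwise, take $\nu$ on $E_u$ satisfying (6). Put $a=\log_2(1/\bar\beta)/(2N)$ and use the preceding construction with $\varepsilon=\delta a/5$. Let $P^j$ consist of the $3^j$ periods following $u$. We first show that

$$3^{-j}\int H(P^j)\,d\nu\to0. \tag{12}$$

Let $\theta_k=\min\{1,\ i_k/(2\cdot3^k\log K)\}$. By (8), $\sum\theta_k=\infty$. For a block of length $3^{k+1}$ with $3^k\ge q$, inequality (9) implies

$$H(P)\le H_1+(1-\theta_k)H_2+H_3+Y_P.$$

Fix $j_0$ with $3^{j_0}\ge q$. Apply this inequality to $P^j$, then to its thirds, and so on down to blocks of length $3^{j_0}$. Fewer than $3^{j-j_0}$ terms $Y_P$ appear, each with weight at most one. Hence

$$3^{-j}\int H(P^j)\,d\nu\le\log K\int\prod_{k=j_0}^{j-1}\Big(1-\frac{\theta_k}3\Big)d\nu+3^{-j_0}\sqrt N.$$

Let $j\to\infty$, using dominated convergence, and then let $j_0\to\infty$. This proves (12).

Now write $L=3^j$. For each word of length $L$ that begins a continuation of $u$, fix one such continuation. Consider two such words with different first decisions, and the function $D$ formed from their fixed continuations. If both words begin optimal continuations of $u$ at $\beta$, then for large $L$

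$$|D(\beta)|\le\frac{4B\bar\beta^L}{1-\bar\beta}\le2^{-N\lfloor aL\rfloor}.$$

By Lemma 2 and (6), these $\beta$ have measure at most $C2^{-\delta aL}$.

Every $\beta\in E_u$ has such a pair of words in $W(P^j,J_j(\beta))$. There are at most $2^{\varepsilon L}$ intervals in $\mathcal I_{m_j}$. Each interval on which $H(P^j)\le\varepsilon L$ supplies at most $e^{2\varepsilon L}$ pairs. Therefore

$$\nu\{H(P^j)\le\varepsilon L\}\le C\,2^{4\varepsilon L}\,2^{-\delta aL}\to0.$$

This contradicts (12). ■

When the optimum is unique, the optimal solutions of the finite horizon truncations converge to it by compactness. Under the hypotheses of Theorem 2, planning horizons therefore exist outside a set of rates of dimension zero.

We turn to stationary problems. Suppose that a set $W$ of words of length $3L$ contains no fork, and consider the sequences all of whose runs of length $3L$ lie in $W$. In such a sequence, each run of $L$ decisions determines the next $L$ by a fixed rule. Hence there are at most $K^L$ such sequences, and all are eventually cyclic.

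**Proposition 1** *For a stationary admissible family satisfying (1), every $t\in I$ outside a compact set of dimension zero has an interval neighborhood $J$ in $I$ such that $W(3L,J)$ contains no fork for some $L$.*

**Proof.** The set of $t$ without this property is compact. Suppose that it has positive dimension, and take $\nu$ on it satisfying (6). Use the preceding construction with $\varepsilon=1$.

By stationarity, $H(P)$ and $Y_P$ depend only on the length of $P$. Write $h_j$ and $Y_j$ for their values at length $3^j$. For almost every $t$, the interval $J_{j+1}(t)$ is a neighborhood of $t$, so its set of words contains a fork. When $3^j\ge q$, inequality (10) therefore gives $h_j\ge i_j/5-Y_{j+1}$. Substituting in (9),

$$h_{j+1}\le3h_j-i_j/5+2Y_{j+1}.$$

Divide by $3^{j+1}$ and sum over $j\ge j_0$, where $3^{j_0}\ge q$. We obtain

$$\frac1{15}\sum_{j\ge j_0}3^{-j}i_j\le\log K+2\sum_{j>j_0}3^{-j}Y_j.$$

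The right side is integrable, hence finite almost everywhere. This contradicts (8). ■

**Theorem 3** *Suppose that the problem is stationary and that Assumptions 1–3 and (1) hold. There is a set $E$, closed in $(0,1)$ and of dimension zero, such that for $\beta\notin E$ every optimal strategy from every initial condition is eventually cyclic. Moreover, one finite list of eventually cyclic strategies contains the optimal strategies for all initial conditions and all discount factors near $\beta$.*

**Proof.** Let $E$ be the set of $\beta$ for which the last assertion fails. It is closed in $(0,1)$. By Proposition 1 and the observation preceding it, $E$ meets the interior of each compact interval $I\subset(0,1)$ in a set of dimension zero. ■

**Corollary 1** *Under the hypotheses of Theorem 3, fix $x$. For all $\beta$ outside a set of dimension zero, the following hold.*

1. *Program 1 has a unique solution, and it is eventually cyclic. If $A=\{0,1\}$, the equivalent Hölder problem [7, Program 5] has a unique global minimizer, which is rational.*
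2. *There is a fixed horizon $n_0$ for which the rolling horizon procedure is exactly optimal. In each period this procedure minimizes the discounted cost of the next $n_0$ periods over feasible continuations and implements the first decision.*

**Proof.** The minimizers in [7, Program 5] are the numbers $\sum s_n3^{-n}$ with $s$ optimal. So the first part follows from Theorems 2 and 3.

For a history $u$, minimize $V_\beta(u,\cdot)$ separately for each feasible first decision. Let $g(u)$ be the gap between the two smallest results, or $\infty$ if only one decision is feasible.

Suppose that histories $u_n$ end with longer and longer suffixes of a left-infinite sequence $y$. By stationarity, $S(u_n)$ is eventually constant, and the costs of continuations converge uniformly to limits depending only on $y$. These limits define a problem with initial condition $y$ that satisfies Assumptions 1–3, and $g(u_n)\to g(y)$.

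Discard $E$, together with the exceptional sets of Theorem 2 for $x$ and for the countably many periodic $y$ that arise in this way. For any remaining $\beta$, the gap is positive at every history along the optimal strategy, and also at the finitely many periodic limits of these histories. It thus has a positive lower bound along that strategy. Choose $n_0$ so that $2B\beta^{n_0}/(1-\beta)$ is below this bound. ■

**Example 1** *Consider capacity expansion with depreciation. Capacity evolves by $y_n=\rho y_{n-1}+s_n$, where $0<\rho<1$ and $s_n$ is chosen from a finite set of sizes. Period $n$ costs $p_n(s_n)+g_n(y_{n-1})$. Suppose that the prices $p_n$ are uniformly bounded and that different sizes differ in price by at least $\kappa$. Suppose that the operating costs $g_n$ are uniformly bounded and uniformly Hölder. Assumptions 1–3 hold with an exponential memory rate. For a given initial capacity, the optimal plan is therefore unique outside a set of rates of dimension zero. If $p_n$ and $g_n$ do not depend on $n$, Corollary 1 applies as well.*

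## 5 Discussion

Proposition 1 can also be used with a fixed discount factor and a varying cost. We close with an application of this kind. For an integer $d\ge2$, a number $0<\lambda<1$ and a $C^1$ function $\varphi$ on the circle $\mathbb R/\mathbb Z$, consider the map

$$F(x,y)=(dx\bmod1,\ \lambda y+\varphi(x)).$$

Its attractor, called a solenoidal attractor, was studied by Tsujii [15] and by Bamón, Kiwi, Rivera-Letelier and Urzúa [2]. For $x\in[0,1]$ and $s\in\{0,\ldots,d-1\}^{\mathbb N}$, put

$$x_0=x,\qquad x_n=\frac{x_{n-1}+s_n}d,\qquad U_\varphi(x,s)=\sum_{n\ge1}\lambda^{n-1}\varphi(x_n).$$

The upper boundary of the attractor is the graph of the optimal value, as a function of $x$, of the following program [2], [9, Theorem 2].

**Program 2**
$$\max U_\varphi(x,s)\qquad\text{s.t.}\quad s\in\{0,\ldots,d-1\}^{\mathbb N}.$$

With costs $-\varphi(x_n)$, this is a stationary problem with memory rate $Cd^{-k}$. If $s$ is eventually cyclic, the backward $F$-orbit of $(x,U_\varphi(x,s))$ selected by $s$ converges to a periodic orbit. The graph of $U_\varphi(\cdot,s)$ is then an arc of the unstable manifold of that orbit.

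The authors of [2] conjectured that, for each fixed $\lambda$ and $C^1$-generic $\varphi$, finitely many such arcs make up the upper boundary. We use the formulation of Lopes and Oliveira [9], who proved the conclusion for $C^2$ functions satisfying a twist condition and a combinatorial condition.

**Lemma 5** *There are trigonometric polynomials $\psi_1,\ldots,\psi_k$ and $\kappa_1>0$ such that*
$$\max_j|U_{\psi_j}(x,s)-U_{\psi_j}(x,s')|\ge\kappa_1\quad\text{whenever }x\in[0,1]\text{ and }s_1\ne s_1'.$$

**Proof.** On the circle, $x_1$ and $x_1'$ are distinct preimages of $x$ under multiplication by $d$. At most one of them is periodic, so assume that $x_1$ is not. It then occurs at most once in any backward orbit. The measure $\sum\lambda^{n-1}\delta_{x_n}$ gives it mass $1$, while $\sum\lambda^{n-1}\delta_{x_n'}$ gives it mass at most $\lambda$. Hence some trigonometric polynomial separates these two measures. Continuity and the compactness of the set of triples $(x,s,s')$ complete the proof. ■

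**Theorem 4** *Fix $d\ge2$, $0<\lambda<1$ and $r\in\{1,2,\ldots,\infty\}$. For all $\varphi$ in an open and dense subset of $C^r(\mathbb R/\mathbb Z)$, the upper boundary of the attractor of $F$ is a finite union of $C^r$ arcs of unstable manifolds of periodic orbits.*

**Proof.** Let $W_\varphi(l)$ be the set of words of length $l$ that begin a solution of Program 2 for some $x$. Let $\mathcal G$ be the set of $\varphi\in C^r$ for which some $W_\varphi(3L)$ contains no fork.

Given $\varphi$, consider the family $\varphi_t=\varphi+\sum_{j=1}^kt^j\psi_j$ for $0\le t\le1$. The functions (4) are polynomials of degree at most $k$ with uniformly bounded coefficients. By Lemma 5, each has a coefficient of modulus at least $\lambda\kappa_1$. The family is therefore admissible. By Proposition 1, $\varphi_t\in\mathcal G$ for arbitrarily small $t$, so $\mathcal G$ is dense.

Let $\varphi\in\mathcal G$, with a corresponding $L$. By compactness and continuity, $W_\chi(3L)\subseteq W_\varphi(3L)$ for all $\chi$ in an open neighborhood $\mathcal U$ of $\varphi$. All solutions, for all $x$ and all $\chi\in\mathcal U$, thus lie in one finite set $\mathcal S$ of eventually cyclic sequences.

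For distinct $s,s'\in\mathcal S$, put $\Delta_\chi=U_\chi(\cdot,s)-U_\chi(\cdot,s')$. Apply Lemma 5 at the first period in which $s$ and $s'$ differ. It shows that $[0,1]$ is covered by finitely many closed intervals, on each of which some $\Delta_{\psi_j}$ has no zero. On such an interval, $\Delta_{\chi+t\psi_j}$ and its derivative have a common zero only if $-t$ is a critical value of $\Delta_\chi/\Delta_{\psi_j}$. The critical values of a $C^1$ function of one variable have measure zero. So the condition that $\Delta_\chi$ have only simple zeros on this interval is dense in $\chi$. It is also open.

Intersect these conditions over the finitely many intervals and pairs. This gives an open and dense subset of $\mathcal U$ on which the graphs of $U_\chi(\cdot,s)$, $s\in\mathcal S$, meet one another in only finitely many points. Their upper envelope then consists of finitely many arcs of the required kind. The union of these subsets over $\varphi\in\mathcal G$ is open and dense in $C^r$. ■

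Our results do not decide whether a particular interest rate is exceptional, and they give no explicit bound on the cycle length or on the horizon in Corollary 1. Such bounds are what a numerical procedure based on these theorems would need next.
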